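\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Prob}{\mathbb P}
\newcommand{\EQ}{\mathbb E^{\mathbb Q}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Two-player switching games with a hidden regime: the value, and an explicit solution for two regimes and logarithmic profit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a discounted zero-sum switching game on a geometric Brownian motion in which player I sees the price but not the regime of player II. Both regimes act on the drift and on the profit, while the volatility depends on the regime of player I only. The switching costs are constants of either sign that obey the strict triangle inequality. For any finite numbers of regimes and continuous profits satisfying a growth condition, the game has a value in randomized strategies. It is the unique viscosity solution, with the same growth, of a system of quasi-variational inequalities in the price and the belief. The no-free-loop condition of the fully observed theory is not needed.

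When player II has two regimes with different drifts, and the profit is logarithmic up to regime-dependent constants, we construct a saddle point in which player I does not randomize. If player I also has two regimes, we give the value explicitly for all remaining parameters, in terms of at most four scalar equations. In the symmetric game where the drift is high when the regimes agree, a trailing stop is optimal for player I if the costs are small and his cost is the lower one. For that game with power profit, we compute the leading term of the value at large prices.
\end{abstract}

\noindent\textbf{AMS Classification subjects}: 91A15; 91A27; 60G40; 49L25; 93E11.

\section{Introduction}

A switching game is a differential game in which each player holds one of finitely many regimes and pays a fee to change it. A regime may be the operating mode of a plant or the position of a trader. In such examples the price is public, but the regime of a competitor usually has to be inferred from the way the price moves.

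We consider a game of this kind. Player I holds the regime $\mu_t$, player II holds the regime $\nu_t$, and the price follows
\begin{equation}\label{X}
dX_t=b_{\mu_t\nu_t}X_t\,dt+\sigma_{\mu_t}X_t\,dW_t .
\end{equation}
With $Y=\ln X$, player I maximizes and player II minimizes
\begin{equation}\label{J}
\E\Big[\int_0^\infty e^{-rt}f_{\mu_t\nu_t}(Y_t)\,dt-\sum_{t\ge0}e^{-rt}c_{\mu_{t-}\mu_t}+\sum_{t\ge0}e^{-rt}\chi_{\nu_{t-}\nu_t}\Big].
\end{equation}
Player II observes the price and both regimes. Player I observes the price and his own regime, and sees neither $\nu$ nor the payments. Let $p$ be the law of the hidden regime. The Isaacs system of this game turns out to be
\begin{equation}\label{QVI}
\max\Big\{\min\big[rv_i-\cL_iv_i-f_i\,;\ v_i-M_i[v]\big]\,;\ N(D_pv_i)\Big\}=0,
\end{equation}
where $\cL_i$ is the generator of the log-price and its filter, $f_i=\sum_jp_jf_{ij}$, and
\[
M_i[v]=\max_{k\ne i}(v_k-c_{ik}),\qquad N(\xi)=\max_{j\ne l}(\xi_j-\xi_l-\chi_{jl}).
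\]
The upper obstacle of the usual system is replaced by a gradient constraint, because a secret randomized switch transports the belief of the opponent.

Fully observed switching games were studied by Yong \cite{Y}, Tang and Hou \cite{TH}, Djehiche, Hamad\`ene, Morlais and Zhao \cite{DHMZ}, and El Asri and Mazid \cite{EM}. Their uniqueness theory rests on a no-free-loop condition: the costs of the two players must not cancel along a closed chain of switches. Ly Vath and Pham \cite{LP} solved the one-player problem with two regimes explicitly. El Asri and Paka obtained explicit solutions of the game with two regimes \cite{EP} and then with three \cite{EP2}.

On the side of incomplete information, Li, Nystr\"om and Olofsson \cite{LNO} treat one-player switching with filtering. In Bayraktar, Cosso and Pham \cite{BCP}, a switcher who sees only the state faces an opponent who pays no switching cost. Beliefs as state variables, and supporting hyperplanes as vector payoffs, come from Aumann and Maschler \cite{AM}; see \cite{CR,G} for continuous time. The closest work in method is that of De Angelis, Ekstr\"om and Glover \cite{DEG}. They solve a Dynkin game with a fixed unknown drift, in which the informed player stops at random so that the posterior is reflected, and we use this device. Hidden costly changes of type appear in Dilm\'e's reputation model \cite{D}. Ritov \cite{R} and Beibel \cite{B} interpret the CUSUM rule as a Bayes response to an adversarial change time. In our game the hidden state is itself controlled, and both players may switch infinitely often.

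Our starting point is a feature of \cite{EP}. The switching regions in its Section 3, and the min--max procedure in its Section 5, use only the price and the player's own regime. In the cases solved there the coefficients depend on the regime of at most one player, so nobody needs to watch the opponent. The case where they depend on whether the regimes agree is left aside. We ask what a player can obtain from the price alone when the two regimes do interact. Under assumptions [H1]--[H3] below we prove the following.
\begin{enumerate}
\item For any numbers of regimes the game has a value. It is characterized by \eqref{QVI} and is continuous in the costs, with no loop condition (Theorem \ref{value}). This covers the profit $x^\gamma$ of \cite{EP}.
\item If player II has two regimes with different drifts and the profit is logarithmic up to constants, there is a saddle point in which player I does not randomize (Theorem \ref{saddle}).
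\item If moreover player I has two regimes, the value is explicit for all drifts, volatilities, profit constants and costs (Theorem \ref{explicit}).
\item In the symmetric game of agreeing regimes, with logarithmic profit and suitable costs, a trailing stop is optimal, and min--max and max--min over deterministic price rules differ by an explicit amount (Theorem \ref{trail}). With profit $x^\gamma$, the leading coefficient of the value is an explicit function of the ratio of the costs (Theorem \ref{power}).
\end{enumerate}

Section 2 formulates the game. Section 3 treats the system \eqref{QVI} and the value. Section 4 contains the explicit solution, and Section 5 the game of agreeing regimes with a numerical illustration.

\section{Problem formulation, assumptions and preliminary results}

\subsection{Problem formulation}

The regimes of player I are $1,\dots,m$ and those of player II are $1,\dots,d$, with $m,d\ge2$. Let $\Delta$ be the set of probability vectors in $\R^d$. A probability space $(\Omega,\mathcal F,\Q)$ carries four independent objects: a Brownian motion $B$, two uniform variables $\zeta_1,\zeta_2$, and an initial regime $\nu_{0-}$ with law $p\in\Delta$. We use the completed $\sigma$-fields
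\[
\cG_t=\sigma(\zeta_1,\,B_s:s\le t),\qquad \cG=\cG_\infty,\qquad \mathcal F_t=\cG_t\vee\sigma(\zeta_2,\nu_{0-}).
\]
A \emph{switching path} is a right-continuous path of regimes with a given value at $0-$ and finitely many jumps on bounded intervals.

A strategy $\alpha$ of player I is a $(\cG_t)$-adapted switching path $\mu$ with $\mu_{0-}=i$. A strategy $\beta$ of player II is a measurable map from $(B,\mu,\nu_{0-},\zeta_2)$ to a switching path $\nu$, such that $\nu_t$ depends on $(B,\mu)$ only through its restriction to $[0,t]$. A strategy is \emph{pure} if it does not use $\zeta_1$, respectively $\zeta_2$.

Put $\theta_{ij}=b_{ij}/\sigma_i$ and
\[
Y_t=y+\int_0^t\sigma_{\mu}\,dB-\frac12\int_0^t\sigma_\mu^2\,ds,\qquad
Z_t=\exp\Big(\int_0^t\theta_{\mu\nu}\,dB-\frac12\int_0^t\theta_{\mu\nu}^2\,ds\Big).
\]
On $\mathcal F_T$ let $\Prob=Z_T\Q$, with expectation $\E$. Then $W=B-\int\theta_{\mu\nu}\,dt$ is a $\Prob$-Brownian motion and $X=e^Y$ solves \eqref{X}. For a player who knows $\mu$, observing $B$ is the same as observing the price.

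The payoff $J(\alpha,\beta)$ is the limit, as $T\to\infty$, of \eqref{J} restricted to $[0,T]$. We admit only those $\alpha$ for which
\begin{equation}\label{adm}
\sup_\beta\ \E\sum_{t\ge0}e^{-rt}\one_{\{\mu_t\ne\mu_{t-}\}}<\infty .
\end{equation}
The game has a value $v_i(y,p)$ if $\sup_\alpha\inf_\beta J=\inf_\beta\sup_\alpha J$. A vertex $p$ of $\Delta$ corresponds to a known initial regime.

\subsection{Assumptions}

\noindent\textbf{[H1]} $r>0$, $\sigma_i>0$ and $b_{ij}\in\R$.

\noindent\textbf{[H2]} The $f_{ij}$ are continuous and $f_{ij}=o(\Psi)$ as $|y|\to\infty$. Here $\Psi(y)=e^{\gamma_+y}+e^{\gamma_-y}$, where $\gamma_-<0<\gamma_+$ and
\[
r>b_{ij}\gamma_\pm-\tfrac12\sigma_i^2\gamma_\pm(1-\gamma_\pm)\qquad\text{for all }i,j .
\]

\noindent\textbf{[H3]} $c_{ii}=0$, and $c_{ik}<c_{in}+c_{nk}$ whenever $n\ne i,k$, the case $i=k$ included. The same holds for $\chi$.

\medskip
The profit $\ln x$ always satisfies [H2]. The profit $x^\gamma$, $0<\gamma<1$, satisfies it when the constants $K_{ij}=(r-b_{ij}\gamma+\frac12\sigma_i^2\gamma(1-\gamma))^{-1}$ of \cite{EP} are positive. No assumption links $c$ to $\chi$.

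\subsection{Preliminary results}

By It\^o's formula and [H2] there is $r_0>0$ such that, for all strategies,
\begin{equation}\label{growth}
\E[e^{-rt}\Psi(Y_t)]\le e^{-r_0t}\Psi(y).
\end{equation}

\begin{lem}
One may assume that $c_{ik}>0$ for $i\ne k$ and $\chi_{jl}>0$ for $j\ne l$.
\end{lem}

\begin{proof}
Put $u_i=\frac1m\sum_nc_{in}$ and $u'_j=\frac1d\sum_n\chi_{jn}$. For $i\ne k$, [H3] gives
\[
c_{ik}+u_k-u_i=\frac1m\sum_n(c_{ik}+c_{kn}-c_{in})>0,
\]
and likewise $\chi_{jl}+u'_l-u'_j>0$ for $j\neq l$. Use these as new costs, with the profits $f_{ij}+r(u_i-u'_j)$. The assumptions are preserved. Integration by parts shows that every payoff is shifted by $u_i-p\cdot u'$. The same shift maps solutions of \eqref{QVI} to solutions of the new system.
\end{proof}

From now on the costs are positive. In particular $J$ is well defined in $(-\infty,+\infty]$.

For $\pi,q\in\R^d_+$ of equal mass, let $\cT(\pi,q)$ be the minimum of $\sum\Gamma_{jl}\chi_{jl}$ over nonnegative matrices $\Gamma$ with row sums $\pi$ and column sums $q$. This transport cost is jointly convex and positively homogeneous. It satisfies the triangle inequality and $\cT(\pi,q)\le C|\pi-q|$.

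\section{System of quasi-variational inequalities and the value}

Write $z=(y,p)\in\R\times\Delta$ and
\[
\bar\theta_i(p)=\sum_jp_j\theta_{ij},\qquad \Sigma_i(p)=\Big(\sigma_i,\ \big(p_j(\theta_{ij}-\bar\theta_i(p))\big)_{j}\Big),
\]
\[
\cL_i\phi=\big(\sigma_i\bar\theta_i-\tfrac12\sigma_i^2\big)\partial_y\phi+\tfrac12\Sigma_i^{\top}D^2\phi\,\Sigma_i .
\]

\begin{defi}\label{def}
A continuous family $(v_i)$ on $\R\times\Delta$ is a \emph{viscosity solution} of \eqref{QVI} if the following hold for all $i$ and all $\phi\in C^2$. Extrema are relative to $\R\times\Delta$, boundary included.
\begin{enumerate}
\item[(a)] $v_i\ge M_i[v]$, and $v_i(y,p)\le v_i(y,q)+\cT(p,q)$ for all $y,p,q$.
\item[(b)] If $v_i-\phi$ has a local maximum at $z$ and $v_i(z)>M_i[v](z)$, then $rv_i-\cL_i\phi-f_i\le0$ at $z$.
\item[(c)] If $v_i-\phi$ has a local minimum at $z$ and $N(D_p\phi(z))<0$, then $rv_i-\cL_i\phi-f_i\ge0$ at $z$.
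\end{enumerate}
\end{defi}

The side conditions in (b) and (c) are open. So these inequalities extend to closed semijets, and the notion is stable under locally uniform convergence of solutions and data.

\begin{theo}\label{value}
Under \textup{[H1]--[H3]} the game has a value. It is convex in $p$, and it is the only viscosity solution of \eqref{QVI} that is $o(\Psi)$ as $|y|\to\infty$. It depends continuously on the costs. If the $\sigma_i$ are pairwise distinct, the value is unchanged when player II, too, sees only the price and his own regime.
\end{theo}

\begin{rem}
Uniqueness can fail under [H3] for the fully observed system. Take two regimes each, all costs equal to $c<2/r$, and profit $+1$ when the regimes agree and $-1$ otherwise. For every small $t$, the constants $t+c/2$ (agreement) and $t-c/2$ (disagreement) solve the double obstacle system of \cite{EM,EP}.
\end{rem}

\subsection{Uniqueness}

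The following proof contracts the simplex toward its center, in the spirit of Soner's method for state constraints \cite{So}. The contraction also makes the constraint of player II strict, and this is why no loop condition is needed.

\begin{lem}\label{uniq}
There is at most one viscosity solution that is $o(\Psi)$.
\end{lem}

\begin{proof}
Let $u,v$ be two such solutions. Suppose that $\Theta=\max_{i,z}(u_i-v_i-2\delta\Psi)>0$ for some $\delta>0$. For small $\eps>0$ put $\eta=\eps^{3/2}$ and $p'_\eps=(1-\eps)p'+\eps(1/d,\dots,1/d)$. Maximize
\[
u_i(y,p)-v_i(y',p')-\delta\Psi(y)-\delta\Psi(y')-\frac{|y-y'|^2+|p-p'_\eps|^2}{2\eta}
\]
over $i$, $z=(y,p)$ and $z'=(y',p')$. The maximum is at least $\Theta-o(1)$ as $\eps\to0$. The maximizers stay in a compact set, and $|y-y'|=O(\eta^{1/2})$.

\emph{The obstacle of player I.} Suppose that $u_i(z)=u_k(z)-c_{ik}$ for some $k\ne i$. Since $v_i\ge v_k-c_{ik}$, the index $k$ is also a maximizer. Moreover $u_k(z)>M_k[u](z)$. Indeed, $u_k=u_n-c_{kn}$ with $n\neq k$ would give $u_i<u_n-c_{in}$ by [H3]. We may therefore assume that $u_i(z)>M_i[u](z)$.

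\emph{The constraint of player II.} By (a), $u_i$ is Lipschitz in $p$. Comparing $p$ with $p'_\eps$ gives $|p-p'_\eps|\le C\eta$. All coordinates of $p'_\eps$ are at least $\eps/d$, so all coordinates of $p$ are positive for small $\eps$. Let $\xi=(p-p'_\eps)/\eta$. Move a small mass $t$ from the coordinate $j$ of $p$ to the coordinate $l$. By (a) and maximality,
\[
0\le t(\xi_l-\xi_j+\chi_{jl})+O(t^2).
\]
Hence $N(\xi)\le0$. The test function for $v_i$ has $p'$-gradient $(1-\eps)\xi$, and $N((1-\eps)\xi)<0$ because the costs are positive.

\emph{The equations.} Thus (b) applies to $u_i$ at $z$, and (c) applies to $v_i$ at $z'$. Let $H$ be the Hessian of the quadratic penalty. The theorem on sums \cite[Theorem 3.2]{CIL}, which is valid on locally compact sets, gives matrices $\mathsf X,\mathsf X'$ in the closed semijets of $u_i-\delta\Psi$ and $v_i+\delta\Psi$ with
\[
\operatorname{diag}(\mathsf X,-\mathsf X')\le H+\eta H^2\le3H .
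\]
Apply this to the vector $(\Sigma_i(p),\Sigma_i(p'))$. Since $|p-p'|\le C\eps$, the second order terms differ by at most $C\eps^2/\eta$. The first order terms differ by at most $C\eps|y-y'|/\eta$. Using $\cL_i\Psi\le r\Psi$, we obtain
\[
r(\Theta-o(1))\le f_i(z)-f_i(z')+C\eps^{1/2}+C\eps^{1/4}.
\]
The right side tends to $0$, a contradiction. So $u\le v$, and by symmetry $u=v$.
\end{proof}

\subsection{Approximation in discrete time}

In this subsection $f$ is bounded and Lipschitz. Functions on $\R\times\Delta$ are extended to $\R\times\R_+^d$ so as to be homogeneous of degree one in the second variable. Put $\mathcal E^{kj}_t=\exp(\theta_{kj}B_t-\frac12\theta_{kj}^2t)$ and $Y^k_t=y+\sigma_kB_t-\frac12\sigma_k^2t$. For $0<h<1$ define
\[
\cP_k\phi(y,\pi)=\EQ\Big[\int_0^he^{-rt}\sum_j\pi_j\mathcal E_t^{kj}f_{kj}(Y_t^k)\,dt+e^{-rh}\phi\big(Y_h^k,(\pi_j\mathcal E_h^{kj})_j\big)\Big].
\]
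For $\pi\in\Delta$, change measure by the density $\sum_j\pi_j\mathcal E_h^{kj}$. The pair formed by $Y^k$ and the normalized vector then has generator $\cL_k$. Hence, for $\phi\in C^2$ that is constant for large $|y|$, we have uniformly on $\R\times\Delta$
\begin{equation}\label{cons}
\cP_k\phi=\phi+h(f_k+\cL_k\phi-r\phi)+o(h).
\end{equation}

Let $(c^h,\chi^h)$ be either $((1-h^{1/4})c,\chi)$ or $(c,(1-h^{1/4})\chi)$. Let $\cT^h$ be the transport cost of $\chi^h$, and consider
\begin{equation}\label{scheme}
v_i^h(y,p)=\max_k\Big\{-c^h_{ik}+\min_{q\in\Delta}\big[\cT^h(p,q)+\cP_kv_k^h(y,q)\big]\Big\}.
\end{equation}

\begin{lem}\label{conv}
Equation \eqref{scheme} has a unique bounded continuous solution. It is convex in $p$, it is bounded and Lipschitz uniformly in $h$, and it satisfies \textup{(a)} for the costs $(c^h,\chi^h)$. For both choices of costs, $v^h$ converges locally uniformly to the bounded viscosity solution of \eqref{QVI}.
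\end{lem}

\begin{proof}
The right side of \eqref{scheme} is a contraction with ratio $e^{-rh}$. It preserves the bound $\|f\|_\infty/r$, the Lipschitz constant $\operatorname{Lip}(f)/r$ in $y$, and convexity in $p$. The triangle inequalities give (a), and hence a Lipschitz bound in $p$. By Lemma \ref{uniq}, it remains to show that any limit point $v$ satisfies (b) and (c).

We argue as in \cite{BS}. We may take the extremum at $z$ to be strict and global, with $\phi$ constant for large $|y|$. Then $v_i^h-\phi$ has a corresponding global extremum at points $z_h=(y_h,p_h)\to z$.

For (b), the $k$-th term of \eqref{scheme} is at most $v^h_k-c^h_{ik}$. So for small $h$ the maximum at $z_h$ is attained at $k=i$. Taking $q=p_h$ gives $v_i^h(z_h)\le\cP_iv_i^h(z_h)$, and \eqref{cons} yields (b).

For (c), the choice $k=i$ gives $q_h\in\Delta$ with
\begin{equation}\label{sup}
v_i^h(z_h)\ge\cT^h(p_h,q_h)+\cP_iv_i^h(y_h,q_h).
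\end{equation}
Any limit point $q$ of $q_h$ satisfies $v_i(y,p)\ge\cT(p,q)+v_i(y,q)$. By convexity, $D_p\phi(z)\cdot(p-q)\ge\cT(p,q)$. If $q\neq p$, summing the inequalities $\partial_j\phi-\partial_l\phi<\chi_{jl}$ against an optimal transport matrix gives the opposite strict inequality. Therefore $q_h\to p$.

Near $z$, and for small $h$, we have $\partial_j\phi-\partial_l\phi\le\chi^h_{jl}$. Thus $\phi(z_h)\le\cT^h(p_h,q_h)+\phi(y_h,q_h)$. Combining this with \eqref{sup} and \eqref{cons} gives (c).
\end{proof}

We next estimate the effect of switches inside a time step. Fix strategies $\alpha,\beta$, a time $t$, and a $\cG_t$-measurable regime $k$. Define
\[
\pi_t^j=\EQ[Z_t\one_{\{\nu_{t-}=j\}}|\cG],\qquad q_t^j=\EQ[Z_t\one_{\{\nu_t=j\}}|\cG],\qquad \bar\pi^j=\EQ[Z_{t+h}\one_{\{\nu_t=j\}}|\cG].
\]
The first two vectors are $\cG_t$-measurable. Let $\tau=\inf\{s\ge t:(\mu_s,\nu_s)\ne(k,\nu_t)\}$ and $\mathcal A=\{\tau<t+h\}$.

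\begin{lem}\label{cell}
There is $C$, independent of $h,t,k$ and of the strategies, such that
\[
\Big|\E\int_t^{t+h}e^{-r(s-t)}f_{\mu_s\nu_s}(Y_s)\,ds+\EQ\big[e^{-rh}v_k^h(Y_{t+h},\bar\pi)-\cP_kv_k^h(Y_t,q_t)\big]\Big|\le C\sqrt h\ \Prob(\mathcal A).
\]
\end{lem}

\begin{proof}
Let $\tilde Y,\tilde Z$ be obtained by freezing the regimes at $(k,\nu_t)$ from time $t$ on. If we use the frozen regimes and processes in the integral, in $Y_{t+h}$ and in $\bar\pi$, the left side is zero by the definition of $\cP_k$. By the Lipschitz bounds on $v^h$, this replacement changes the terminal term by at most
\[
C\,\EQ\big[|Z_{t+h}-\tilde Z_{t+h}|+Z_{t+h}|Y_{t+h}-\tilde Y_{t+h}|\big].
\]
The two pairs of processes agree up to $\tau$, and the coefficients are bounded. So the conditional expectation of the bracket given $\mathcal F_{\tau\wedge(t+h)}$ is at most $C\sqrt h\,Z_\tau\one_{\mathcal A}$. In the same way the integral changes by at most $Ch\,\EQ[Z_\tau\one_{\mathcal A}]$. Finally, $\EQ[Z_\tau\one_{\mathcal A}]=\Prob(\mathcal A)$.
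\end{proof}

\subsection{Proof of Theorem \ref{value}}

Assume first that $f$ is bounded and Lipschitz. Let $t_n=nh$, let $J_n$ be the part of $J$ earned in $[t_n,t_{n+1})$, and put
\[
\Upsilon_n=e^{-rt_n}\,\EQ\,v^h_{\mu_{t_n-}}(Y_{t_n},\pi_{t_n}).
\]
Then $\Upsilon_0=v_i^h(y,p)$ and $|\Upsilon_n|\le e^{-rt_n}\|f\|_\infty/r$. Let $c_*>0$ be the smallest cost of a switch by either player.

\emph{Step 1: a strategy for player II.} Use the costs $((1-h^{1/4})c,\chi)$ in \eqref{scheme}. Player II moves only at the times $t_n$. With $k=\mu_{t_n-}$, he selects measurably a minimizer $q$ of $\cT(\pi_{t_n},q)+\cP_kv_k^h(Y_{t_n},q)$ and an optimal transport matrix $\Gamma$. He then moves from $j$ to $l$ with probability $\Gamma_{jl}/\pi^j_{t_n}$.

With this rule $q_{t_n}=q$, and $\pi^j_{t_{n+1}}=\bar\pi^j$ is $q^j$ times the stochastic exponential of $\int\theta_{\mu j}\,dB$ over the step. So he can compute these vectors recursively from the past of $(B,\mu)$. By \eqref{scheme},
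\[
\cT(\pi_{t_n},q_{t_n})+\cP_kv_k^h(Y_{t_n},q_{t_n})\le v_k^h(Y_{t_n},\pi_{t_n}).
\]

Let $\mathsf c\ge c_*\one_{\mathcal A}$ be the undiscounted sum of the costs paid by player I in $[t_n,t_{n+1})$, and let $k'=\mu_{t_{n+1}-}$. By (a), $v^h_{k'}\le v_k^h+(1-h^{1/4})\mathsf c$ on $\R\times\Delta$. His discounted cost is at least $e^{-rt_{n+1}}\mathsf c$. Lemma \ref{cell} now gives, for small $h$,
\[
J_n+\Upsilon_{n+1}-\Upsilon_n\le e^{-rt_n}\big(C\sqrt h-e^{-rh}h^{1/4}c_*\big)\Prob(\mathcal A)\le0 .
\]
Summing over $n$ yields $J(\alpha,\beta)\le v_i^h(y,p)$ for every $\alpha$.

\emph{Step 2: a reply of player I.} Now use the costs $(c,(1-h^{1/4})\chi)$. Fix $\beta$ and an integer $n_0$. At each $t_n$ with $n<n_0$, player I computes $\pi_{t_n}$ and moves to a regime $k$ that attains the maximum in \eqref{scheme}. He makes no other move.

The matrix with entries $\EQ[Z_{t_n}\one_{\{\nu_{t_n-}=j,\,\nu_{t_n}=l\}}|\cG]$ transports $\pi_{t_n}$ to $q_{t_n}$. So the expected undiscounted cost of player II at $t_n$ is at least $\EQ\cT(\pi_{t_n},q_{t_n})$. Let $\mathsf c\ge c_*\one_{\mathcal A}$ now denote his undiscounted cost in $(t_n,t_{n+1})$. In the same way, $\cT(\bar\pi,\pi_{t_{n+1}})\le\EQ[Z_{t_{n+1}}\mathsf c\,|\cG]$. By (a), \eqref{scheme} and Lemma \ref{cell}, for small $h$,
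\[
J_n+\Upsilon_{n+1}-\Upsilon_n\ge e^{-rt_n}\big(e^{-rh}h^{1/4}c_*-C\sqrt h\big)\Prob(\mathcal A)\ge0\qquad(n<n_0).
\]
Hence this reply earns at least $\underline v=v_i^h(y,p)-2e^{-rn_0h}\|f\|_\infty/r$.

\emph{Step 3: one strategy against every $\beta$.} A strategy that moves only at $t_0,\dots,t_{n_0-1}$ is described by the conditional probabilities $a_{\mathbf k}$, given $B$, of the sequences $\mathbf k=(k_0,\dots,k_{n_0-1})$. They are nonnegative and sum to one, and the marginal of $(k_0,\dots,k_n)$ depends only on $B$ up to $t_n$. Every family with these properties is realized by successive random choices. These families form a convex weak$^*$ compact subset of a product of $L^\infty$ spaces.

Writing the payoff under $\Q$, we have $J=\sum_{\mathbf k}\EQ[a_{\mathbf k}G^\beta_{\mathbf k}]$. Here $G^\beta_{\mathbf k}$ is the conditional expectation, given $B$, of the $Z$-weighted payoff of the fixed sequence $\mathbf k$. Its negative part has mean bounded uniformly in $\beta$. The integrable vectors $G^\beta$ form a convex set, since player II can randomize.

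For a separately continuous bilinear function on a product of convex sets, one of them compact, sup and inf commute \cite{Si}. By Step 2, some $a$ therefore earns at least $\underline v$ against every $\beta$ with $G^\beta$ integrable. Mix $a$ with the uniform law on sequences, giving the latter a small weight. This loses arbitrarily little against these $\beta$, and gives $J=+\infty$ against all others.

Letting $n_0\to\infty$ and then $h\to0$, Lemma \ref{conv} shows that the value exists and is the bounded solution of \eqref{QVI}.

\emph{Step 4: the remaining claims.} For bounded Lipschitz $f$, the values are bounded and Lipschitz, locally uniformly in the costs. So stability and Lemma \ref{uniq} give continuity in the costs.

For general $f$, choose bounded Lipschitz $f^n$ with $|f-f^n|\le\Psi/n$. By \eqref{growth}, every payoff changes by at most $\Psi(y)/(nr_0)$. Existence of the value, convexity, the growth bound, the viscosity property and continuity in the costs all pass to the limit.

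Finally, at time $t_n$ the strategy of Step 1 uses $\mu$ only on $[0,t_n)$. If the $\sigma_i$ are distinct, this path is determined by the quadratic variation of $Y$, and then $B$ is determined as well. \qed

\section{Explicit solution: two hidden regimes and logarithmic profit}

In this section we assume in addition that
\begin{equation}\label{log}
d=2,\qquad b_{i1}\ne b_{i2}\ \text{ for all }i,\qquad f_{ij}(y)=\varrho y+\varphi_{ij},
\end{equation}
where $\varrho$ and the $\varphi_{ij}$ are real constants. By Fubini's theorem, $J$ is $\varrho y/r$ plus the payoff for the constant profit rates
\[
g_{ij}=\varphi_{ij}+\frac\varrho r\big(b_{ij}-\tfrac12\sigma_i^2\big).
\]
From now on $p\in[0,1]$ denotes the probability of regime $2$, and we write $v_i=\varrho y/r+V_i(p)$. Put
\[
\kappa_i=\theta_{i2}-\theta_{i1},\qquad a_i(p)=\tfrac12\kappa_i^2p^2(1-p)^2,\qquad \lambda_i=\sqrt{\tfrac14+2r/\kappa_i^2},\qquad \Lambda(p)=\ln\frac p{1-p},
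\]
\[
g_i(p)=(1-p)g_{i1}+pg_{i2},\qquad \hat V_i=g_i/r,\qquad R_i=rV_i-g_i .
\]
The equation $a_iu''=ru$ has the two solutions $p^{1/2\pm\lambda_i}(1-p)^{1/2\mp\lambda_i}$.

\subsection{Switching regions and smooth fit}

By Theorem \ref{value}, $V_i$ is convex with slopes in $[-\chi_{12},\chi_{21}]$. The condition $N<0$ in Definition \ref{def} means that the slope of the test function lies in the interior of this interval.

The switching and continuation regions of player I are
\[
S_i=\{V_i=M_i[V]\},\qquad C_i=[0,1]\setminus S_i .
\]
As in Lemma \ref{uniq}, if $V_i(p)=V_k(p)-c_{ik}$ with $k\ne i$, then $p\in C_k$. The continuation region of player II is $\cK_i=[\underline p_i,\overline p_i]$, where
\[
\underline p_i=\max\{p:V_i(p)=V_i(0)-\chi_{12}p\},\qquad \overline p_i=\min\{p:V_i(p)=V_i(1)-\chi_{21}(1-p)\}.
\]

\begin{lem}\label{reg}
$V_i$ is $C^1$ on $[0,1]$, and $V_i'$ is locally Lipschitz on $(0,1)$. Moreover:
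\begin{enumerate}
\item[(i)] $R_i\ge0$ on $\cK_i$, and $0\le a_iV_i''\le R_i^+$ almost everywhere;
\item[(ii)] on $C_i\cap(0,1)$, $V_i$ is $C^2$ and $a_iV_i''=R_i^+$;
\item[(iii)] if $C_i$ contains a punctured neighborhood of $e\in\{0,1\}$, then $R_i(e)\le0$.
\end{enumerate}
\end{lem}

\begin{proof}
At an interior kink, $V_i$ could be touched from below with a slope in $(-\chi_{12},\chi_{21})$ and an arbitrarily large second derivative. This contradicts (c), so $V_i$ is $C^1$.

In the interior of $\cK_i$, (c) gives $V_i''\le R_i/a_i$ in the viscosity sense, hence in the sense of distributions. Outside $\cK_i$ we have $V_i''=0$. Together with convexity, this proves the Lipschitz property, and it proves (i) when $\cK_i$ has positive length. Otherwise $\cK_i$ is $\{0\}$ or $\{1\}$, and $V_i$ is minimal there. A test function constant in $p$ then gives $R_i\ge0$ at that point.

On $C_i\cap(0,1)$, (b) gives $a_iV_i''\ge R_i$, which with (i) proves (ii). Statement (iii) follows because $V_i'$ is bounded, while $1/a_i$ is not integrable at $0$ or at $1$.
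\end{proof}

\subsection{A saddle point}

From the paths of $B$ and $\mu$ we build a process $\Pi$ with $\Pi_{0-}=p$. At time $0$, and at each switch of player I, it is projected onto $\cK_{\mu_t}$. Between these times, in regime $k$, it stays constant if it equals $0$ or $1$. Otherwise $\Lambda(\Pi)$ has the increments $\kappa_k\,dB-\frac12(\theta_{k2}^2-\theta_{k1}^2)\,dt$, with Skorokhod reflection at the finite ends of $\Lambda(\cK_k)$. Thus
\begin{equation}\label{Pi}
d\Pi=\kappa_\mu\Pi(1-\Pi)\big(dB-\bar\theta_\mu(\Pi)\,dt\big)+dU^+-dU^-,
\end{equation}
where $U^+$ and $U^-$ are the cumulative upward and downward pushes, projections included.

\medskip
\noindent\textbf{The strategy $\beta^*$.} Player II switches from $1$ to $2$ with hazard $d\Theta^+=dU^+/(1-\Pi_-)$, and from $2$ to $1$ with hazard $d\Theta^-=dU^-/\Pi_-$. These measures are locally finite. Their atoms are at most $1$, and an atom is the probability of switching at that instant.

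\medskip
\noindent\textbf{The strategy $\alpha^*$.} If $p\in S_i$, player I moves at time $0$ to a regime attaining $M_i[V](p)$. Afterwards, in regime $k$, he stays forever if $\Pi\in\{0,1\}$. Otherwise he waits until $\Pi$ reaches $S_k$, moves to a regime attaining $M_k[V]$ at that point, and repeats. Ties are broken by the smallest index. This rule is pure and uses only the price.

\medskip
The next lemma does not involve the profit. It holds for any closed intervals $\cK_k\subset[0,1]$ that have positive length or equal $\{0\}$ or $\{1\}$.

\begin{lem}\label{filter}
Under $\beta^*$ and any $\alpha$, we have $\Prob(\nu_t=2\,|\,\cG_t)=\Pi_t$, and $B-\int\bar\theta_\mu(\Pi)\,dt$ is a $(\cG_t)$-Brownian motion under $\Prob$. The expected discounted cost of player II is $\E\int e^{-rt}(\chi_{12}\,dU^++\chi_{21}\,dU^-)$.
\end{lem}

\begin{proof}
Let $\mathcal E^j$ be the stochastic exponential of $\int\theta_{\mu j}\,dB$, and put $q_t^j=\EQ[Z_t\one_{\{\nu_t=j\}}|\cG]$. The process $Z\one_{\{\nu=j\}}/\mathcal E^j$ changes only when player II switches. Under $\Q$ and given $\cG$, $\nu$ is a Markov chain with hazards $\Theta^\pm$. Its number of jumps on a bounded interval has all exponential moments. Compensating the jumps gives
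\[
\mathcal E^2\,d(q^2/\mathcal E^2)=q^1_-\,d\Theta^+-q_-^2\,d\Theta^-=-\mathcal E^1\,d(q^1/\mathcal E^1),\qquad q_{0-}=(1-p,p).
\]
Path by path this is a linear Stieltjes system, and it has a unique solution.

Let $\bar Z$ be the stochastic exponential of $\int\bar\theta_\mu(\Pi)\,dB$. By \eqref{Pi} and It\^o's formula,
\[
d(\bar Z\Pi)=\theta_{\mu2}\bar Z\Pi\,dB+\bar Z(dU^+-dU^-),
\]
and similarly for $\bar Z(1-\Pi)$. So $\bar Z\,(1-\Pi,\Pi)$ solves the same system and equals $q$. Bayes' formula and Girsanov's theorem give the first two claims. The expected discounted number of switches from $1$ to $2$ is
\[
\EQ\int e^{-rt}q_-^1\,d\Theta^+=\EQ\int e^{-rt}\bar Z\,dU^+ ,
\]
and likewise from $2$ to $1$. This gives the last claim.
\end{proof}

\begin{theo}\label{saddle}
Assume \textup{[H1], [H3]} and \eqref{log}, with any $m\geq2$. Then $\alpha^*$ satisfies \eqref{adm}, and for all $\alpha$ and $\beta$,
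\[
J(\alpha,\beta^*)\le\varrho y/r+V_i(p)\le J(\alpha^*,\beta).
\]
\end{theo}

\begin{proof}
We drop the term $\varrho y/r$ and use the profit rates $g_{ij}$.

\emph{Step 1: player II.} Apply It\^o's formula to $e^{-rt}V_{\mu_t}(\Pi_t)$ in the filtration $(\cG_t)$. The regularity in Lemma \ref{reg} suffices, because $\Pi$ is nondegenerate in $(0,1)$. Since $\Pi\in\cK_\mu$, Lemma \ref{reg}(i) bounds the drift by $-e^{-rt}g_\mu(\Pi)$. The pushes change $V$ by $-\chi_{12}\,dU^+-\chi_{21}\,dU^-$. A switch of player I from $k$ to $n$ increases $V$ by at most $c_{kn}$ before the projection. Taking expectations and using Lemma \ref{filter} gives $J(\alpha,\beta^*)\le V_i(p)$.

\emph{Step 2: entering a regime.} Put $e_1=0$, $e_2=1$ and
\[
w_k^j(p)=V_k(p)+(e_j-p)V_k'(p).
\]
These are the endpoint values of the tangent to $V_k$ at $p$. They satisfy $w_k^j\le w_k^l+\chi_{jl}$, and the projection onto $\cK_k$ does not change them. Under $\alpha^*$, each stay in a regime $k$ begins at some $p'\in C_k$, which is projected to a point $p''$. We claim that
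\begin{equation}\label{entry}
p''\in(0,1)\ \Rightarrow\ p''\in C_k,\qquad\quad p''\in\{0,1\}\ \Rightarrow\ rw_k^j(p'')\le g_{kj}\ \ (j=1,2).
\end{equation}

For the first implication, suppose that $p'<p''=\underline p_k<1$ and $V_k(p'')=V_n(p'')-c_{kn}$ with $n\ne k$. The two graphs are tangent there, so $V_n'(p'')=-\chi_{12}$. Both functions then have this slope on $[0,p'']$. Hence $p'\in S_k$, which is false. The case $p'>p''$ is symmetric.

For the second implication, suppose first that $V_k$ is affine. Then $V_k-M_k[V]$ is concave, nonnegative, and positive at $p'$. So $(0,1)\subset C_k$, and Lemma \ref{reg}(iii) gives the claim. If $V_k$ is not affine, then $\cK_k$ has positive length and $p''=p'\in C_k$. Near this endpoint $R_k$ is a bounded solution of $a_ku''=ru$. Since $\lambda_k>\frac12$, it vanishes at the endpoint together with its derivative. Thus $rw_k^j(p'')=g_{kj}$.

\emph{Step 3: admissibility.} By \eqref{entry}, the interior starting points that follow a switch into $k$ lie in the set
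\[
\bigcup_{n\ne k}\{V_n=V_k-c_{nk}\}\ \cup\ \big(\{\underline p_k,\overline p_k\}\cap C_k\big).
\]
This is a compact subset of $C_k$, so $\Lambda(\Pi)$ must move by a fixed amount before the next switch. Its displacement is at most the oscillation of the unreflected process. Under any $\beta$, that process is a multiple of a Brownian motion with bounded drift. So there is $t_*>0$ such that each stay lasts more than $t_*$ with conditional probability at least $\frac12$. This proves \eqref{adm}.

\emph{Step 4: player I.} During a stay in regime $k$ with $\Pi\in(0,1)$, we have $a_kV_k''=R_k$ at $\Pi$. Differentiating this equation gives, for $w=w_k^j$,
\[
a_kw''+\kappa_k^2\,p(1-p)(e_j-p)\,w'=rw-g_{kj}.
\]
By \eqref{Pi}, the left side is the drift of $w(\Pi)$ in the filtration $(\mathcal F_t)$ while $\nu=j$. Reflection contributes nothing, because $w'=(e_j-p)V_k''$ and $V_k''=0$ at a reflecting point in $C_k$, by Lemma \ref{reg}(ii).

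After time $0$, player I switches only at interior points. There $V_k$ and $V_n-c_{kn}$ are tangent, so $w^j_n-c_{kn}=w^j_k$ for both $j$. A switch of player II from $j$ to $l$ lowers $w$ by at most $\chi_{jl}$. With \eqref{entry}, it follows that
\[
e^{-rt}w_{\mu_t}^{\nu_t}(\Pi_t)+\text{(payoff accumulated up to $t$)}
\]
is a local martingale plus a nondecreasing process.

Start this process after the initial move of player I, to $k$ say, and before that of player II. Its mean is then $V_k(p)-c_{ik}=V_i(p)$. The functions $w$ are bounded, the costs of player I are integrable, and those of player II are nonnegative. Localizing and letting $t\to\infty$ gives $J(\alpha^*,\beta)\ge V_i(p)$.
\end{proof}

\subsection{Two regimes for each player}

Let $m=2$. Let $V_i^0$ be the affine function with
\[
V_i^0(0)=\min\{\hat V_i(0),\hat V_i(1)+\chi_{12}\},\qquad V_i^0(1)=\min\{\hat V_i(1),\hat V_i(0)+\chi_{21}\}.
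\]
Its slope is the projection of $\hat V_i'$ onto $[-\chi_{12},\chi_{21}]$. Step 4 above, with constant $w$, shows that never switching guarantees $V_i^0$. Hence $V_i\ge V_i^0$.

Put $s_1=-\chi_{12}-\hat V_1'$ and $s_2=\hat V_2'-\chi_{21}$. We define a one-parameter family $\mathcal H_i$ of functions on $[0,1)$. If $s_i\le0$, its members are
\[
H(p)=A\,p^{1/2+\lambda_i}(1-p)^{1/2-\lambda_i},\qquad A>0 .
\]
If $s_i>0$, they are indexed by $\ell\in(0,1)$:
\[
H(p)=\begin{cases}s_i(p-\ell),&p\le\ell,\\[1mm]
\dfrac{s_i}{\lambda_i}\sqrt{\ell(1-\ell)p(1-p)}\ \sinh\big(\lambda_i(\Lambda(p)-\Lambda(\ell))\big),&p>\ell.\end{cases}
\]
Each member is convex and increasing. It satisfies $a_iH''=rH^+$, $H(0)\le0$ and $H'(0)=s_i^+$. Given $H_1\in\mathcal H_1$ and $H_2\in\mathcal H_2$, write
\[
F_1(p)=\hat V_1(p)+H_1(p),\qquad F_2(p)=\hat V_2(p)+H_2(1-p).
\]

\begin{theo}\label{explicit}
Assume \textup{[H1], [H3]}, \eqref{log} and $m=2$. Number the regimes of player I so that $\hat V_1'\le\hat V_2'$. Then at most one of the systems in cases 1--3 has a solution, that solution is unique, and the value is as follows.
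\begin{enumerate}
\item Suppose that $H_1$, $H_2$ and $0<p_A<p_B<1$ satisfy
\[
(F_2-F_1)(p_A)=-c_{21},\quad(F_2-F_1)(p_B)=c_{12},\quad (F_2-F_1)'(p_A)=(F_2-F_1)'(p_B)=0 .
\]
Then $S_1=[p_B,1]$, $S_2=[0,p_A]$, and
\[
V_1=\begin{cases}F_1,&p<p_B,\\F_2-c_{12},&p\ge p_B,\end{cases}\qquad
V_2=\begin{cases}F_1-c_{21},&p\le p_A,\\F_2,&p>p_A.\end{cases}
\]
\item Suppose that $F_1$ is tangent to $V_2^0-c_{12}$ at $p_B\in(0,1)$, with $H_1(p_B)>0$ and $F_1(0)-c_{21}\le V_2^0(0)$. Then $V_2=V_2^0$, $V_1=F_1$ on $[0,p_B]$, and $V_1=V_2^0-c_{12}$ on $S_1=[p_B,1]$.
\item Suppose that $F_2$ is tangent to $V_1^0-c_{21}$ at $p_A\in(0,1)$, with $H_2(1-p_A)>0$ and $F_2(1)-c_{12}\le V_1^0(1)$. Then $V_1=V_1^0$, $V_2=F_2$ on $[p_A,1]$, and $V_2=V_1^0-c_{21}$ on $S_2=[0,p_A]$.
\item If none of these systems has a solution, then
\[
V_1=\max(V_1^0,V_2^0-c_{12}),\qquad V_2=\max(V_2^0,V_1^0-c_{21}),
\]
and both functions are affine.
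\end{enumerate}
\end{theo}

The shape of the switching regions is not assumed. It comes from the following lemma.

\begin{lem}\label{mono}
The function $D=V_2-V_1$ is monotone.
\end{lem}

\begin{proof}
The claim does not depend on the numbering, so assume here that $\eta=\kappa_1^2/\kappa_2^2\le1$. We have $-c_{21}\le D\le c_{12}$, and the two bounds are attained exactly on $S_2$ and on $S_1$. An interior point where $D'\ne0$ therefore lies in $C_1\cap C_2$. At such a point
\[
a_1D''=(\eta R_2)^+-R_1^+ .
\]
Put $G=R_1-\eta R_2$. At such a point, $G\ge0$ implies $D''\le0$, and $D''<0$ implies $G>0$. Also
\[
G=\Phi-\eta rD,\qquad\text{where }\ \Phi=(1-\eta)R_1+\eta(g_2-g_1)\ \text{ is convex.}
\]

Suppose that $D'$ takes a positive value and later a negative one. By the mean value theorem there are $p^-<p^+$ in $(0,1)$ with $D'(p^-)>0>D'(p^+)$ and $D''(p^\pm)<0$. Thus $G(p^\pm)>0$. By convexity, $\Phi$ is nondecreasing on $[p^+,1]$ or nonincreasing on $[0,p^-]$.

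In the first case, move to the right from $p^+$. As long as $D'<0$, the function $G$ increases, so $D''\le0$ and $D'\le D'(p^+)$. This therefore continues up to $1$, and we get $D'(1)<0$ and $G(1)>0$. Lemma \ref{reg}(iii) gives $R_1(1)\le0$, so $R_2(1)<0$. By Lemma \ref{reg}(i), $1\notin\cK_2$. Hence $V_2'(1)=\chi_{21}\ge V_1'(1)$, which contradicts $D'(1)<0$.

In the second case, move to the left from $p^-$. The same argument gives $D'(0)>0$ and $R_2(0)<0$. Hence $V_2'(0)=-\chi_{12}\le V_1'(0)$, again a contradiction.

So $D$ is first nonincreasing and then nondecreasing. If it is not monotone, both $D(0)$ and $D(1)$ exceed its minimum, and so $0,1\in C_2$. Then $R_2\le0$ at both ends, hence everywhere by convexity. By Lemma \ref{reg}(i), $V_2$ is affine. This makes $D$ concave, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{explicit}]
\emph{Step 1: a solution of one of the systems gives the value.} By Theorem \ref{value}, it is enough to check Definition \ref{def}. In this step $V_i$, $R_i$ and $D$ refer to the proposed functions.

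In case 1, both functions are convex, $C^1$ and piecewise $C^2$. Their slopes lie between $F_1'(0)\ge-\chi_{12}$ and $F_2'(1)\le\chi_{21}$. The convex function $R_1$ is nondecreasing, since $R_1'(0)=rs_1^+$. Similarly $R_2$ is nonincreasing. Hence
\[
\psi=R_2^+/\kappa_2^2-R_1^+/\kappa_1^2
\]
is nonincreasing on $[0,1]$. On $(p_A,p_B)$ it equals $\frac12p^2(1-p)^2D''$. Since $D'(p_A)=D'(p_B)=0$ and $D(p_A)<D(p_B)$, we must have $\psi(p_A)>0>\psi(p_B)$ and $D'>0$ on $(p_A,p_B)$. This proves (a) and identifies $S_1$ and $S_2$.

On $[0,p_B)$ we have $a_1V_1''=R_1^+$, which gives (b). It also gives (c), because $R_1<0$ only on an interval $[0,\ell)$ where the slope is $-\chi_{12}$. No test function with $N<0$ touches from below there. On $[p_B,1]$ we have $\psi<0$. Hence $R_1>0$ and
\[
a_1V_1''=(\kappa_1^2/\kappa_2^2)R_2^+\le R_1 ,
\]
which gives (c). Regime $2$ is symmetric.

In case 2, the slopes of $V_1$ lie between $F_1'(0)$ and the slope of $V_2^0$. The function $F_1$ is convex, and strictly so near $p_B$. Thus $D$ increases strictly on $[0,p_B]$, from $D(0)\ge-c_{21}$ to $c_{12}$. This proves (a). Regime $1$ is checked as before on $[0,p_B)$, while on $[p_B,1]$ we have $R_1>0=V_1''$.

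For regime $2$, (b) holds because $R_2\le0=V_2''$. For (c), there is nothing to check if $R_2\equiv0$. Otherwise the slope of $V_2^0$ is $-\chi_{12}$ or $\chi_{21}$. A test function with $N<0$ can then touch from below only at the endpoint where $R_2=0$. Case 3 is symmetric.

In case 1 neither $V_i$ is affine. In case 2 only $V_2$ is affine, and in case 3 only $V_1$ is. So the cases exclude one another. The thresholds and the $H_i$ can be read off from the value, so they are unique.

\emph{Step 2: the list is complete.} Now $V_i$ denotes the value. Suppose that $S_i\cap(0,1)=\emptyset$. Then Lemma \ref{reg} shows that $R_i\le0$ and that $V_i$ is affine. With the slope bounds this gives $V_i\le V_i^0$, so $V_i=V_i^0$.

If neither $S_1$ nor $S_2$ has a boundary point in $(0,1)$, then each of them is $[0,1]$ or misses $(0,1)$. They are disjoint, so the formulas of case 4 follow from the preceding paragraph and from $V_i\geq V_i^0$.

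Otherwise, use Lemma \ref{mono} to number the regimes for the moment so that $D$ is nondecreasing. Suppose that $S_1=[p_B,1]$ with $0<p_B<1$. The function $V_1$ is not affine on $[0,p_B]$. If it were, it would be a tangent of the convex function $V_2-c_{12}$ and could not lie strictly above it. By Lemma \ref{reg} and convexity, $\{R_1\le0\}=[0,\ell]$ for some $\ell<p_B$.

If $\ell=0$, then $R_1$ is a bounded positive solution of $a_1u''=ru$ on $(0,p_B)$. So it is a positive multiple of $p^{1/2+\lambda_1}(1-p)^{1/2-\lambda_1}$. Then $\hat V_1'=V_1'(0)\ge-\chi_{12}$, that is, $s_1\le0$.

If $\ell>0$, uniqueness for the linear equation gives $R_1'(\ell)>0$. So $R_1$ is affine and negative on $[0,\ell)$, and this interval misses $\cK_1$. The slope of $V_1$ increases after $\ell$, so on $[0,\ell]$ it equals $-\chi_{12}$. Thus $s_1=R_1'(\ell)/r>0$.

In both cases $V_1=F_1$ on $[0,p_B]$ for some $H_1\in\mathcal H_1$ with $H_1(p_B)>0$. The same argument applies to $V_2$ if $S_2=[0,p_A]$ with $0<p_A<1$. Since the $V_i$ are $C^1$, one of the systems 1--3 is satisfied.

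It remains to see that the temporary numbering is that of the statement. In cases 1 and 2,
\[
\hat V_1'<V_1'(p_B)=V_2'(p_B)\le\hat V_2' .
\]
In case 1 the last inequality holds because $H_2$ is increasing. In case 2 it holds because $V_2'$ is the projection of $\hat V_2'$ and exceeds $-\chi_{12}$. Case 3 is symmetric.
\end{proof}

\section{The game of agreeing regimes}

We turn to the pattern of coefficients left aside in \cite{EP}. Let $m=d=2$, $\omega>0$, and
\begin{equation}\label{diag}
\begin{gathered}
\sigma_1=\sigma_2=\sigma,\qquad b_{11}=b_{22}=b+\omega,\qquad b_{12}=b_{21}=b-\omega,\\
c_{12}=c_{21}=c>0,\qquad\chi_{12}=\chi_{21}=\chi>0 .
\end{gathered}
\end{equation}

\subsection{Logarithmic profit}

Take the profit $\ln x$ and put
\[
v_0=\frac{\ln x}r+\frac{b-\sigma^2/2}{r^2},\qquad L=\frac\omega{r^2},\qquad\lambda=\sqrt{\frac14+\frac{r\sigma^2}{2\omega^2}} .
\]
Permanent agreement pays $v_0+L$, and permanent disagreement pays $v_0-L$. The functions
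\[
E_\pm(h)=e^{\pm h/2}\Big(\cosh\lambda h\mp\frac{\sinh\lambda h}{2\lambda}\Big)
\]
are those of Taylor's formula for drawdown times \cite{T}. Since $E_\pm'(h)=(\lambda-\frac1{4\lambda})e^{\pm h/2}\sinh\lambda h$, both increase from $1$ to $\infty$ on $[0,\infty)$. So for $c<\chi<2L$ there is exactly one $h>0$ with
\begin{equation}\label{h}
\frac{\chi+c}{E_+(h)-1}+\frac{\chi-c}{E_-(h)-1}=2L-\chi .
\end{equation}
Define $\ell$ and $p_B$ by
\[
\ell=\frac{\chi+c}{(2L-\chi)(E_+(h)-1)},\qquad\Lambda(p_B)=\Lambda(\ell)+h .
\]
Let $\tilde Y_t=\ln X_t-(b-\sigma^2/2)t$. Let $\tilde Y_t^{\max}$ be its maximum since the last switch of player I, or since time $0$ if there has been none.

\begin{theo}\label{trail}
Assume \eqref{diag}, the profit $\ln x$, $c<\chi<2L$, and $\ell+p_B\ge1$. The last two conditions hold for small costs with a fixed ratio $c/\chi<1$. Suppose that the regimes are known to agree initially.
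\begin{enumerate}
\item The value is
\[
v=v_0+L-\frac{\chi+c}{E_+(h)-1}.
\]
It tends to $v_0-Lc/\chi$ as the costs vanish with a fixed ratio.
\item It is optimal for player I to switch each time $\tilde Y^{\max}-\tilde Y$ reaches $\sigma^2h/(2\omega)$.
\item Against this rule, the optimal strategy $\beta^*$ switches only when the regimes agree. It does so with probability $\ell$ at time $0$, with probability $(\ell+p_B-1)/p_B$ just after a switch of player I, and otherwise with hazard $(2\omega\ell/\sigma^2)\,d\tilde Y^{\max}$.
\item If both players are restricted to pure strategies that depend only on the price, then $\sup\inf J=v$, whereas $\inf\sup J=v_0+L$.
\end{enumerate}
\end{theo}

\begin{proof}
Subtract $v_0$ from all payoffs, so that $\hat V_1(p)=\hat V_2(1-p)=L(1-2p)$. Then $s_1=s_2=s:=2L-\chi>0$. Take $H_1=H_2$ with parameter $\ell$, and $p_A=1-p_B$. By assumption, $p_A\le\ell<p_B$.

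Differentiating $H_1$, we find that the tangent to $F_1$ at $p_B$ takes at $0$ and $1$ the values
\[
L-s\ell E_+(h),\qquad-L+s(1-\ell)E_-(h).
\]
Since $1-p_B\le\ell$, the tangent to $F_2-c$ at $p_B$ takes the values
\[
-L+s(1-\ell)-c,\qquad L-s\ell-c .
\]
The two tangents coincide exactly when $s\ell(E_+(h)-1)=\chi+c$ and $s(1-\ell)(E_-(h)-1)=\chi-c$. These equalities hold by \eqref{h}. The conditions at $p_A$ follow by symmetry. So case 1 of Theorem \ref{explicit} applies, and $V_1(0)=L-s\ell$.

As the costs vanish with a fixed ratio, $h\to0$ and $(E_-(h)-1)/(E_+(h)-1)\to1$. Thus $\ell\to(\chi+c)/(2\chi)>\frac12$. This proves the limit in statement 1 and the claim about small costs.

The conditional probability of disagreement is $\Pi$ in regime $1$ and $1-\Pi$ in regime $2$. At time $0$ it is projected from $0$ to $\ell$. After each switch of $\alpha^*$ it is projected from $1-p_B$ to $\ell$. In between, its log-odds equal
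\[
\Lambda(\ell)+\frac{2\omega}{\sigma^2}(\tilde Y^{\max}-\tilde Y),
\]
and it is pushed up by $\ell(1-\ell)(2\omega/\sigma^2)\,d\tilde Y^{\max}$. Theorem \ref{saddle} now gives statements 2 and 3.

Against a fixed pure $\alpha$, player II gains nothing by randomizing, and each of his pure replies is a function of the price. Since $\alpha^*$ is pure, this gives $\sup\inf J=v$.

Against a fixed pure $\beta$, player I can reconstruct $\nu$. Choose $t_*>0$ with $c+2rLt_*\le\chi$. Let him switch whenever a spell of disagreement has lasted $t_*$; a new spell begins if player II switches at the same instant. Each spell begins with a payment $\chi$ by player II, and it costs player I at most $c+2rLt_*$. So player I earns at least $v_0+L$. Player II holds him to this amount by never switching.
\end{proof}

Statement 4 shows that an exchange of min and max, like the one made for thresholds in \cite[Section 5]{EP}, fails over the class of all deterministic price rules once the regimes interact.

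\subsection{Power profit}

\begin{theo}\label{power}
Assume \eqref{diag} and the profit $x^\gamma$, where $0<\gamma<1$ and $r>0$ satisfies $r>(b+\omega)\gamma-\frac12\sigma^2\gamma(1-\gamma)$. Put
\[
\vartheta=\min(1,c/\chi),\qquad\bar K=\frac1{r-(b-\vartheta\omega)\gamma+\frac12\sigma^2\gamma(1-\gamma)} .
\]
Then $v_i(\ln x,p)=\bar Kx^\gamma+O(x^{\gamma/2})$ as $x\to\infty$, uniformly in $i$ and $p$.
\end{theo}

\begin{proof}
Let $\Xi_t=1$ when the regimes agree and $\Xi_t=-1$ otherwise. Put $n_t=\gamma\omega\bar KX_t^\gamma$. Let $\mathsf C_1$ and $\mathsf C_2$ be the total discounted costs of the two players. It\^o's formula for $e^{-rt}\bar KX_t^\gamma$ gives
\begin{equation}\label{dec}
J=\bar Kx^\gamma+\E\Big[\int_0^\infty e^{-rt}n_t(\Xi_t+\vartheta)\,dt-\mathsf C_1+\mathsf C_2\Big].
\end{equation}
If $c\ge\chi$, player I guarantees $\bar Kx^\gamma$ by never switching. Player II guarantees $\bar Kx^\gamma+\chi$ by always disagreeing. So assume that $c<\chi$.

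\emph{Lower bound.} Let player I switch at the jumps of a Cox process with intensity $n_t/\chi$. The intensity refers to the filtration generated by $(B,\mu,\zeta_2,\nu_{0-})$, and it is the same under $\Q$ and $\Prob$. This strategy satisfies \eqref{adm}, and $\E\,\mathsf C_1=\vartheta\,\E\int e^{-rt}n_t\,dt$.

A switch of player I changes $\chi\Xi/2$ by $-\chi\Xi_{t-}$. A switch of player II changes it by at least $-\chi$. Integrating $e^{-rt}\chi\Xi_t/2$ by parts gives
\[
\E\,\mathsf C_2\ge-\chi-\E\int_0^\infty e^{-rt}n_t\Xi_t\,dt .
\]
By \eqref{dec}, $J\ge\bar Kx^\gamma-\chi$.

\emph{Upper bound.} Put $p_0=(1+\vartheta)/2$ and take $0<\eps<\vartheta/4$. By Lemma \ref{filter}, player II can keep the conditional probability $\rho_t$ of disagreement in $[p_0-2\eps,\,p_0-\eps]$. Then
\[
\E[\Xi_t+\vartheta\,|\,\cG_t]=2(p_0-\rho_t)\le4\eps,
\]
so the integral in \eqref{dec} contributes at most $C\eps x^\gamma$.

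A switch of player I turns $\rho$ into $1-\rho$. Restoring it to $p_0-2\eps$ costs at most $c-3\chi\eps$. On the interval, the function $\phi(\rho)=\chi(\rho-p_0+\frac32\eps)^2/\eps$ lies between $0$ and $\chi\eps/4$. It has slopes $-\chi$ and $\chi$ at the two ends, and $\phi''=2\chi/\eps$.

Thus continuous pushing lowers $\phi$ by exactly its cost. At a switch of player I, the restoring cost and the increase of $\phi$ add up to less than $c$. It\^o's formula for $e^{-rt}\phi(\rho_t)$ then gives $\E[\mathsf C_2-\mathsf C_1]\le C/\eps$. For large $x$, take $\eps=x^{-\gamma/2}$.
\end{proof}

\subsection{A numerical illustration}

In Theorem \ref{trail} take $r=0.04$, $\sigma=0.2$ and $b=\omega=0.02$. Then $L=12.5$, $\lambda=3/2$ and $\tilde Y=\ln X$. With $c=20L/89$ and $\chi=2c$, the root of \eqref{h} is $h=\ln2$, because $E_+(\ln2)=5/3$ and $E_-(\ln2)=17/12$. This gives $\ell=15/23$ and $p_B=15/19$.

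Player I switches whenever the price has fallen to half of its peak since his last switch. If this restores agreement, player II undoes it at once with probability $193/345$. After time $0$, his only other moves occur when the price is at a new peak. The value is $v_0-L/89$, whereas player II would concede $v_0+L$ if he could not randomize.

\section{Conclusion}

When one regime is hidden and does not affect the volatility, the second obstacle of a switching game becomes a transport constraint on the belief. The resulting system characterizes the value without a loop condition. For two hidden regimes with different drifts and logarithmic profit there is an exact saddle point, and with two regimes on each side the solution is explicit.

For power profit we have the characterization of the value and, in the symmetric game, its leading term, but no closed form. We have not treated a volatility that depends on the hidden regime, or games in which neither regime can be read from the price.

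\end{document}
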